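# Least recession-compatible subsets in quasi-complete and metrizable vector spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** He and Sun proved that a nonempty closed convex set $A\subset\mathbb R^n$ without lines has a least subset whose sum with the recession cone of $A$ equals $A$. We show that this statement holds in a quasi-complete Hausdorff topological vector space if and only if every symmetric closed convex set without lines is bounded. In a metrizable space it holds if and only if there is no strictly weaker Hausdorff vector topology. In the weak* dual of a Banach space it holds if and only if that Banach space has no infinite-dimensional separable quotient. In quasi-complete or metrizable spaces, we also characterize the line-free closed convex sets whose nonempty closed convex subsets all satisfy the conclusion. The last result is applied to error bounds in Banach spaces.

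**Keywords** Recession cone · Pareto point · Minimal space · Separable quotient · Error bound

## 1 Introduction

Let $X$ be a real Hausdorff topological vector space, not necessarily locally convex, and let $A\subset X$ be nonempty, closed and convex. Its recession cone is

$$A_\infty=\{d\in X: A+td\subset A\ \text{for all } t\ge0\}.$$

Following [10], call $B\subset A$ *recession-compatible* if $A=B+A_\infty$. Such a subset is *least* if it lies in every other one; the word used for this in [10] is "minimal". The *lower sections* and the *Pareto set* of $A$ are

$$A(x):=A\cap(x-A_\infty)\quad(x\in A),\qquad A_p:=\{x\in A:A(x)=\{x\}\}.$$

He and Sun [10, Theorem 1] showed that if $X=\mathbb R^n$ and $A$ is *line-free*, that is, contains no line, then

$$A=A_p+A_\infty, \tag{1}$$

and $A_p$ is the least recession-compatible subset. We say that $X$ has *property (R)* if each of its nonempty line-free closed convex sets has a least recession-compatible subset.

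– **Question.** *Which spaces have property (R)? In the other spaces, what should replace the absence of lines?*

We answer this for quasi-complete spaces (those whose closed bounded sets are complete) and for metrizable spaces. The main result, Theorem 1, says that a quasi-complete space has (R) exactly when all its line-free symmetric closed convex sets are bounded. It has two consequences.

- A metrizable space has (R) exactly when it is *minimal*, meaning that it admits no strictly weaker Hausdorff vector topology. Thus (R) fails in every infinite-dimensional normed space, but holds in $\mathbb R^{\mathbb N}$ and in an infinite-dimensional quasi-Banach space of Kalton [14].
- The weak* dual of a Banach space $Y$ has (R) exactly when $Y$ has no infinite-dimensional separable quotient.

Theorem 2 concerns a line-free closed convex set $C$ in a quasi-complete or metrizable space. It says that (1) holds for all nonempty closed convex $A\subset C$ exactly when all $C_\infty$-decreasing sequences in $C$ converge. In the quasi-complete case there are just two obstructions: an unbounded lower section, and a copy of $\{a\in c_0:a_n\ge-1\text{ for all }n\}$.

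In $\mathbb R^n$, the set $A_p$ also appears in work on Motzkin decompositions [8,18]. Equation (1) is a case of the domination property of vector optimization. Sufficient conditions for domination and for the existence of efficient points, based on compactness, recession cones or convergence of monotone nets, are well known [5,9,11,17,19]. Our sufficiency proof combines those ideas with a selection principle of Kalton [13] and Drewnowski [7]. The main new step is necessity, where one must construct a convex set having no Pareto point for its *own* recession cone. We have not found the resulting equivalences in the literature.

Section 2 collects the tools. Section 3 proves the characterizations and then allows lines. Section 4 treats error bounds.

## 2 Notation and basic facts

For a closed convex set $A$ and any $a\in A$, one has $A_\infty=\bigcap_{t>0}t(A-a)$. Hence $A_\infty$ is a closed convex cone, and $A_\infty\subset C_\infty$ whenever $C\supset A$ is closed and convex. The set $A$ is line-free if and only if $A_\infty$ is pointed. In that case $A$ is partially ordered by $y\le x\iff x-y\in A_\infty$.

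A *disc* is a nonempty symmetric convex set. A closed disc $D$ is line-free if and only if $\bigcap_{t>0}tD=\{0\}$. Its gauge $\|\cdot\|_D$ is then a norm on $\operatorname{span}D$. With the value $+\infty$ elsewhere, the gauge is lower semicontinuous on $X$.

An *F-seminorm* is a subadditive function $\rho:X\to[0,\infty)$ such that $\rho(tx)\le\rho(x)$ for $|t|\le1$ and $\rho(tx)\to0$ as $t\to0$. It is an *F-norm* if it vanishes only at $0$. Every vector topology is generated by its continuous F-seminorms, and a metrizable one by a single F-norm. A nonempty set $S$ is bounded if and only if $\sup_{s\in S}\rho(ts)\to0$ as $t\to0$ for each continuous F-seminorm $\rho$.

For a sequence $v=(v_n)$ in $X$, put

$$O(v):=\Big\{\sum_{n=1}^N a_nv_n: N\in\mathbb N,\ a_n\ge-1\Big\}.$$

If $x_0\ge x_1\ge\cdots$ in $A$ and $v_n=x_{n-1}-x_n$, then

$$x_0+O(v)\subset A, \tag{2}$$

because $x_0+\sum_{n\le N}a_nv_n=x_N+\sum_{n\le N}(a_n+1)v_n$.

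We call $d=(d_n)$ a *$c_0$-sequence* if $a\mapsto\sum a_nd_n$ is an isomorphic embedding into $X$ of the space of finitely supported sequences with the supremum norm. Any translate of $\operatorname{cl}O(d)$ is then called a *$c_0$-orthant*.

**Example 1** In $\ell_2$, let $A=\{x:x_n\ge-1\text{ for all }n\}$. This set is line-free, and $A_\infty$ is the nonnegative cone. Every point of $A$ has a coordinate that can be lowered, so $A_p=\emptyset$.

A recession-compatible subset is *irredundant* if none of its proper subsets is recession-compatible.

**Lemma 1** *A nonempty line-free closed convex set $A$ has a least recession-compatible subset if and only if it has an irredundant one, and if and only if (1) holds. Either subset must equal $A_p$.*

*Proof* Let $B$ be recession-compatible. It meets every lower section, so $A_p\subset B$. Suppose $b\in B\setminus A_p$. Choose $a\in A(b)\setminus\{b\}$ and $b'\in B\cap A(a)$. Then $b'\ne b$ and $b+A_\infty\subset b'+A_\infty$, so $b$ can be removed from $B$. Thus an irredundant $B$ equals $A_p$. Since a least subset is irredundant, the assertions follow. □

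The next lemma turns a divergent Cauchy series into a convex set without Pareto points. The topology of $q$ need not be comparable with that of $X$.

**Lemma 2** *Let $E$ be a linear subspace of $X$, and let $q$ be an F-norm on $E$ whose balls $\{x\in E:q(x)\le r\}$ are closed in $X$. Suppose that $v_n\in E$ and that the sums $s_n=v_1+\dots+v_n$ are $q$-Cauchy but have no $q$-limit in $E$. Then the $q$-closure of $O(v)$ in $E$ contains a nonempty line-free convex set $A$, closed in $X$, with $A_p=\emptyset$.*

*Proof* Let $\widehat E$ be the completion of $(E,q)$, let $s=\lim s_n\in\widehat E\setminus E$, and put $\eta=q(s)/7>0$. Choose $n_0<n_1<\cdots$ with $q(s-s_{n_k})\le4^{-k}\eta$. Set

$$w=s_{n_0},\qquad u_k=2^k(s_{n_k}-s_{n_{k-1}})\quad(k\ge1).$$

Then $q(w)\ge6\eta$, $q(u_k)\le5\eta2^{-k}$ and $s=w+\sum_k2^{-k}u_k$. Consider

$$H=\Big\{w+\sum_{k\ge1}t_ku_k:t_k\ge0,\ \sum_k t_k\le1\Big\}\subset\widehat E.$$

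The parameters form a compact subset of $[0,1]^{\mathbb N}$ on which the series converges uniformly. So $H$ is compact and convex. It contains $s$, and $q\ge\eta$ on $H$. Therefore $L=[0,\infty)H$ is a closed pointed convex cone in $\widehat E$. Define

$$A=(L-s)\cap E.$$

This set is convex and line-free, and it contains $0$. A point $\lambda(w+\sum t_ku_k)-s$ of $A$ is the $q$-limit of the vectors

$$(\lambda-1)s_{n_0}+\sum_{k=1}^N(\lambda t_k2^k-1)(s_{n_k}-s_{n_{k-1}})\in O(v).$$

To show that $A$ is closed in $X$, we first observe that

$$\text{a $q$-Cauchy net in $E$ with limit $y$ in $X$ has $y\in E$ and is $q$-convergent to $y$.} \tag{3}$$

Indeed, if $q(y_\alpha-y_\beta)\le r$ for all large $\alpha,\beta$, then closedness of the ball gives $y_\alpha-y\in E$ and $q(y_\alpha-y)\le r$.

Now let $x_\alpha=\lambda_\alpha h_\alpha-s\in A$ converge to $x$ in $X$, where $\lambda_\alpha\ge0$ and $h_\alpha\in H$. Passing to a subnet, assume that $h_\alpha\to h\in H$ in $\widehat E$ and $\lambda_\alpha\to\lambda\in[0,\infty]$. If $\lambda=\infty$, then $x_\alpha/\lambda_\alpha$ tends to $h$ in $\widehat E$ and to $0$ in $X$. By (3), $h=0$, which is impossible. Hence $\lambda<\infty$, and (3) gives $x=\lambda h-s\in A$.

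Finally, take $x\in A$ and write $x+s=\lambda(w+\sum t_ku_k)$. Since $x+s\notin E$, we have $\lambda t_j>0$ for some $j$. The vector $e=w+u_j$ lies in $H\cap E$, so $e\in A_\infty\setminus\{0\}$. Moreover,

$$x-\lambda t_je+s=\lambda\Big((1-t_j)w+\sum_{k\ne j}t_ku_k\Big)\in L.$$

Thus $x-\lambda t_je\in A$, and $x\notin A_p$. □

The following selection principle goes back to Bessaga and Pełczyński [4] for Banach spaces, and to Kalton [13] and Drewnowski [7] in general. We include a proof of the form we need. For a sequence $(d_n)$ and $F\subset\mathbb N$, let $Q(F)$ consist of the finitely supported sums $\sum_{n\in F}a_nd_n$ with $|a_n|\le1$.

**Lemma 3** *If $Q(\mathbb N)$ is bounded and $d_n\not\to0$, then some subsequence of $(d_n)$ is a $c_0$-sequence.*

*Proof* Passing to a subsequence, assume that $\rho(d_n)\ge\delta>0$ for a continuous F-seminorm $\rho$. Distances below refer to $\rho$. Choose $r\in\mathbb N$ with $\rho(y/r)\le\delta/8$ for all $y\in Q(\mathbb N)$. Put $\eta=\delta/(4r)$ and $Q_m=Q(\{n:n>m\})$. Then

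$$\operatorname{dist}(x,Q_m)<\eta\ \text{ for all }m\quad\Longrightarrow\quad\rho(x)\le3\delta/8. \tag{4}$$

To see this, choose disjointly supported sums $y_1,\dots,y_r\in Q(\mathbb N)$ with $\rho(x-y_i)<\eta$. Then $\sum y_i\in Q(\mathbb N)$, and (4) follows from $x=\frac1r\sum(x-y_i)+\frac1r\sum y_i$.

We claim that for every finite $F$ and every $N$ there are $m\ge n>N$ with

$$\operatorname{dist}(d_n,Q(F)+Q_m)\ge\eta/2. \tag{5}$$

Suppose not. Cover the compact set $Q(F)$ by finitely many open balls of radius $\eta/2$, with centres $e_j$. For each $n>N$, some index $j(n)$ satisfies $\operatorname{dist}(d_n-e_{j(n)},Q_m)<\eta$ for infinitely many $m$, hence for all $m$. By (4), $\rho(d_n-e_{j(n)})\le3\delta/8$.

Some $j$ equals $j(n)$ for infinitely many $n$. For these $n$ we have $\operatorname{dist}(e_j,Q_{n-1})<\eta$, because $d_n-Q_n\subset Q_{n-1}$. So (4) also gives $\rho(e_j)\le3\delta/8$. Then $\rho(d_n)\le3\delta/4$ for these $n$, a contradiction.

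Apply (5) repeatedly, with $F=\{n_1,\dots,n_{k-1}\}$ at step $k$, to obtain $n_1\le m_1<n_2\le m_2<\cdots$. Put $Ta=\sum a_id_{n_i}$ for finitely supported $a$. If $|a_k|=\|a\|_\infty\ge1$, then

$$\rho(Ta)\ge\rho(Ta/a_k)\ge\eta/2.$$

Thus $T$ is injective with continuous inverse on its range. It is continuous because $Q(\mathbb N)$ is bounded. □

**Lemma 4** *Every $c_0$-orthant is a line-free closed convex set with bounded lower sections and empty Pareto set. A space containing a $c_0$-orthant also contains an unbounded line-free closed disc.*

*Proof* Let $d$ be a $c_0$-sequence. Passing to completions identifies its closed span $Y\subset X$ with a subspace of $c_0$, and the $d_n$ with the unit vectors. Truncation shows that

$$\operatorname{cl}O(d)=\{a\in Y:a_n\ge-1\text{ for all }n\}.$$

The recession cone consists of the nonnegative elements of $Y$. The lower section at $a$ is given by $-1\le b_n\le a_n$, so it is bounded. It is not a singleton, since $a_n>-1$ for large $n$. The required disc is $\{a\in Y:|a_n|\le n\text{ for all }n\}$. □

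## 3 Least recession-compatible subsets

We begin with the obstruction that comes from unbounded sections. No completeness of $X$ is assumed. The decomposition F-norms in the proof are a device of Klee [16] and Andô [1].

**Proposition 1** *If a line-free closed convex set $C\subset X$ has an unbounded lower section, then it contains a nonempty closed convex set $A$ with $A_p=\emptyset$.*

*Proof* After a translation, $0\in C$ and $S:=-C(0)=C_\infty\cap(-C)$ is unbounded. Fix a continuous F-seminorm $\rho$ such that

$$\sup_{s\in S}\rho(ts)\not\to0\quad\text{as }t\downarrow0. \tag{6}$$

The set $D=C\cap(-C)$ is a line-free closed disc containing $S$. Put

$$E=\operatorname{span}D,\qquad P=C_\infty\cap E,\qquad q_1=\|\cdot\|_D,\qquad q_2=q_1+\rho.$$

Both $q_1$ and $q_2$ are F-norms on $E$, and their balls are closed in $X$ by lower semicontinuity.

If $x$ lies in the $q_1$-closure of $C\cap E$, then $x\in C+\varepsilon D\subset(1+\varepsilon)C$ for all $\varepsilon>0$, so $x\in C$. Hence $C\cap E$ and $P=\bigcap_{t>0}t(C\cap E)$ are closed for $q_1$, and therefore also for $q_2$.

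Assume that $C$ contains no set $A$ as in the statement. We claim that, for $i=1,2$,

$$v_n\in P,\quad\sum_n q_i(v_n)<\infty\quad\Longrightarrow\quad\sum_n v_n\text{ converges in }(E,q_i). \tag{7}$$

After discarding finitely many terms, we may suppose that $\sum q_i(v_n)\le1$. Then $0,-v_1,-v_1-v_2,\dots$ is a decreasing sequence in $D\subset C$. By (2), $O(v)\subset C\cap E$. If the series diverged, Lemma 2 would produce a set $A$ of the excluded kind inside $C\cap E$. This proves (7).

On the vector space $G=P-P$, define

$$N_i(x)=\inf\{q_i(u)+q_i(v):x=u-v,\ u,v\in P\}.$$

These are F-norms, with $q_i\le N_i$ and $N_1\le N_2$. Each is complete. Indeed, if $\sum N_i(x_n)<\infty$, write $x_n=u_n-v_n$ with $u_n,v_n\in P$ and $\sum(q_i(u_n)+q_i(v_n))<\infty$. By (7), the series $\sum u_n$ and $\sum v_n$ have $q_i$-sums $u$ and $v$. Since $P$ is closed, these sums and all remainders lie in $P$. The remainders tend to $0$ in $q_i$, so $\sum x_n$ converges to $u-v$ in $N_i$.

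By the open mapping theorem for complete metrizable vector spaces, $N_1$ and $N_2$ define the same topology. For $s\in S$ and $t>0$ we have $N_1(ts)\le t$. Consequently

$$\sup_{s\in S}\rho(ts)\le\sup_{s\in S}N_2(ts)\to0\quad\text{as }t\downarrow0,$$

contrary to (6). □

**Proposition 2** *Let $A$ be a nonempty closed convex set that has bounded lower sections and contains no $c_0$-orthant. Then every decreasing sequence in $A$ is Cauchy. If $X$ is quasi-complete, these sequences converge and (1) holds.*

*Proof* Boundedness of the sections implies that $A$ is line-free. Regard a nonempty chain $Z\subset A$ as a net directed downwards. If this net is not Cauchy, then $Z$ contains a sequence $x_0\ge x_1\ge\cdots$ whose differences $d_n=x_{n-1}-x_n$ do not tend to $0$. By (2), all finite sums with $0\le a_n\le1$ satisfy

$$x_0-\sum a_nd_n\in A(x_0).$$

Thus $Q(\mathbb N)\subset A(x_0)-A(x_0)$ is bounded. Lemma 3 and (2) now give a $c_0$-orthant in $A$, a contradiction. So every nonempty chain, and in particular every decreasing sequence, is Cauchy.

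If $X$ is quasi-complete, the lower sections are complete. Hence $Z$ converges. Its limit lies in every $A(z)$ with $z\in Z$, so it is a lower bound of $Z$. By Zorn's lemma, every section $A(x)$ has a minimal element. That element belongs to $A_p$, which proves (1). □

We can now characterize property (R).

**Theorem 1** *For a quasi-complete Hausdorff topological vector space $X$, the following are equivalent.*

(i) *Every nonempty line-free closed convex set $A\subset X$ has a least recession-compatible subset, namely $A_p$.*

(ii) *Every such set has $A_p\ne\emptyset$.*

(iii) *Every line-free closed disc in $X$ is bounded.*

*The implications* (i)⇒(ii)⇒(iii) *do not require quasi-completeness.*

*Proof* Clearly (i) implies (ii).

Suppose that $D$ is an unbounded line-free closed disc. Choose $v$ with $\|v\|_D=2$, and set

$$K=\bigcup_{t\ge0}t(v+D).$$

Since $v+D$ is convex and misses $0$, the convex cone $K$ is pointed. To see that it is closed, let $t_\alpha(v+b_\alpha)\to x$ with $b_\alpha\in D$, and pass to a subnet with $t_\alpha\to t\in[0,\infty]$.

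- If $t=\infty$, then $b_\alpha\to-v\notin D$, which is impossible.
- If $0<t<\infty$, then $x/t-v\in D$, so $x\in K$.
- If $t=0$, then $t_\alpha b_\alpha\to x$, so $x\in\bigcap_{\varepsilon>0}\varepsilon D=\{0\}$.

The lower section $K(2v)=K\cap(2v-K)$ contains the unbounded set $v+D$. By Proposition 1, (ii) fails.

Now assume (iii), and let $A$ be as in (i). For $x\in A$,

$$A(x)-x\subset(A-x)\cap(x-A).$$

The right side is a line-free closed disc, so $A(x)$ is bounded. By Lemma 4, $X$ contains no $c_0$-orthant. Proposition 2 and Lemma 1 give (i). □

In $\mathbb R^n$, an unbounded closed disc has a nonzero recession direction and so, by symmetry, contains a line. Theorem 1 therefore includes the theorem of He and Sun.

For metrizable spaces we use the following result of Kalton and Shapiro [12,15]; see also [2, Proposition 5.4]. *A complete metrizable vector space that is not minimal contains a regular basic sequence.* This means a sequence that stays outside some neighbourhood of $0$ and is a Schauder basis of its closed span.

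**Corollary 1** *Every minimal space, and every product $\mathbb R^I$, has (R). A metrizable topological vector space has (R) if and only if it is minimal. A metrizable locally convex space has (R) if and only if it is finite-dimensional or isomorphic to $\mathbb R^{\mathbb N}$.*

*Proof* Let $X$ be minimal. We recall why it is complete. If $z\in\widehat X\setminus X$, the injection $X\to\widehat X/\mathbb Rz$ induces a weaker Hausdorff vector topology on $X$. This topology is strictly weaker, since a net in $X$ tending to $z$ becomes null.

Let $D\subset X$ be a line-free closed disc. The sets $U+tD$, where $U$ is a balanced neighbourhood of $0$ and $t>0$, form a base at $0$ for a weaker vector topology. Their intersection is $\bigcap_{t>0}tD=\{0\}$. This topology is therefore Hausdorff and equals the original one. Since $D$ is bounded in it, Theorem 1 gives (R).

Next let $D$ be a line-free closed disc in $\mathbb R^I$. By the bipolar theorem, the span of its polar separates the points of $\mathbb R^I$. Since $\mathbb R^I$ is the algebraic dual of its continuous dual, this span is the whole continuous dual. Hence every coordinate is bounded on $D$, and Theorem 1 applies again.

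Conversely, let $X$ be metrizable with (R). Lemma 2, applied to $E=X$ and an F-norm defining the topology, shows that $X$ is complete. If $X$ is not minimal, take a regular basic sequence $(e_n)$, with closed span $Y$ and continuous coordinate functionals $f_n$ on $Y$. Then

$$\{y\in Y:|f_n(y)|\le n\text{ for all }n\}$$

is a line-free closed disc. It is unbounded because it contains every $ne_n$. This contradicts Theorem 1.

Finally, a minimal locally convex space is complete and carries its weak topology. It is therefore a product $\mathbb R^I$, and it is metrizable exactly when $I$ is countable. □

**Example 2** Kalton [14] constructed a minimal quasi-Banach space with a one-dimensional subspace $L$ such that the quotient by $L$ is isomorphic to $\ell_1$. By Corollary 1 this space has (R), although no infinite-dimensional normed space does.

For weak* duals we use a theorem of Saxon and Wilansky [22]: *a Banach space has an infinite-dimensional separable quotient if and only if it has a dense subspace that is not barrelled.* Recall that a normed space is barrelled if each absorbing closed disc in it is a neighbourhood of $0$.

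**Corollary 2** *Let $Y$ be a real Banach space. Every nonempty line-free weak\*-closed convex subset of $Y^*$ has a least recession-compatible subset if and only if $Y$ has no infinite-dimensional separable quotient.*

*Proof* The weak* dual is quasi-complete, by uniform boundedness and Alaoglu's theorem. Its closed discs are the polars $V^\circ$ of the closed discs $V\subset Y$. Since $\bigcap_{t>0}tV^\circ=V^\perp$, the polar is line-free exactly when $\operatorname{span}V$ is dense. It is bounded exactly when $V$ is a neighbourhood of $0$. By Theorem 1, (R) fails if and only if some closed disc $V\subset Y$ has dense span and is not a neighbourhood of $0$.

Such a $V$ is absorbing in its span. It contains no ball of that span, since otherwise it would contain the closure of that ball. So its span is not barrelled. Conversely, let $V_0$ be an absorbing closed disc in a dense subspace $Y_0$, and suppose that $V_0$ is not a neighbourhood of $0$ there. Its closure $V$ in $Y$ has dense span. As $V\cap Y_0=V_0$, it is not a neighbourhood of $0$. Now apply [22]. □

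**Remark 1** The recent preprint [21], described in [3], constructs under the continuum hypothesis an infinite-dimensional Banach space with no infinite-dimensional separable quotient. Its weak* dual has (R) but is incomplete, and hence not minimal. The same preprint shows that the existence of such Banach spaces is independent of ZFC, relative to the consistency of a measurable cardinal. Granting that result, the same is true of the existence of an infinite-dimensional weak* dual of a Banach space with (R). None of our proofs uses [21].

We turn to individual sets in spaces that may fail (R).

**Theorem 2** *Let $C\subset X$ be nonempty, line-free, closed and convex. If $X$ is quasi-complete or metrizable, the following are equivalent.*

(a) *Every nonempty closed convex $A\subset C$ has a least recession-compatible subset.*

(b) *Every nonempty closed convex $A\subset C$ has $A_p\ne\emptyset$.*

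(c) *Every sequence in $C$ that decreases with respect to $C_\infty$ converges.*

*If $X$ is quasi-complete, they are also equivalent to:*

(d) *$C$ has bounded lower sections and contains no $c_0$-orthant.*

*Proof* In any $X$, Lemma 1 gives (a)⇒(b), while Proposition 1 and Lemma 4 give (b)⇒(d).

Also (c)⇒(d) in any $X$. If $C$ contains a $c_0$-orthant $x+\operatorname{cl}O(d)$, then $d_n\in C_\infty$, and $x-\sum_{n\le N}d_n$ is a divergent decreasing sequence in $C$. If $C(x)$ is unbounded, choose $y_n\in C(x)$ with $2^{-n}(x-y_n)\not\to0$. The convex combinations $x-\sum_{n\le N}2^{-n}(x-y_n)$ again form a divergent decreasing sequence in $C$.

*Case I: $X$ is quasi-complete.* Condition (d) passes to nonempty closed convex subsets $A$, since $A(x)\subset C(x)$. So Proposition 2 and Lemma 1 show that (d) implies both (a) and (c).

*Case II: the topology of $X$ is given by an F-norm $q$.* Assume (b). Then (d) holds, so decreasing sequences in $C$ are Cauchy by Proposition 2. A divergent one would contradict (b), by (2) and Lemma 2. Thus (c) holds.

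Assume (c). We use the ordering argument of [6], which avoids Zorn's lemma. Let $A\subset C$ be closed and convex, and let $x_0\in A$. Given $x_n$, put $r_n=\sup\{q(x_n-y):y\in A(x_n)\}$ and choose $x_{n+1}\in A(x_n)$ with

$$q(x_n-x_{n+1})\ge\tfrac12\min\{1,r_n\}.$$

By (c), $x_n$ converges to some $x\in\bigcap_nA(x_n)$, and so $r_n\to0$. Each $y\in A(x)$ satisfies $q(x_n-y)\le r_n$ for all $n$, whence $y=x$. Thus $x\in A_p\cap A(x_0)$, and (a) follows. □

The quantifier over subsets matters. The nonnegative cone of $C^1[0,1]$ has $\{0\}$ as its least recession-compatible subset, although its lower section at the constant function $1$ is unbounded.

In $\mathbb R^n$, having bounded lower sections is equivalent to being line-free. With the hypothesis in that form, the theorem of He and Sun holds much more widely, for example in all reflexive Banach spaces.

**Corollary 3** *Let $X$ be quasi-complete. Every nonempty closed convex subset of $X$ with bounded lower sections has a least recession-compatible subset if and only if $X$ has no subspace isomorphic to $c_0$.*

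*Proof* Cauchy sequences in $X$ converge, so the closed span of a $c_0$-sequence is isomorphic to $c_0$. Apply Proposition 2 and Lemmas 1 and 4. □

Sets containing lines are handled by a quotient, which replaces the orthogonal projection in [10, Theorems 2 and 3].

**Theorem 3** *Let $A\subset X$ be nonempty, closed and convex. Put $L=A_\infty\cap(-A_\infty)$, let $\pi:X\to X/L$ be the quotient map, and put $A'=\pi(A)$. A set $B\subset A$ is an irredundant recession-compatible subset if and only if $A'$ satisfies (1) and $\pi$ maps $B$ bijectively onto $A'_p$.*

*Consequently, all nonempty closed convex sets in $X$ have irredundant recession-compatible subsets if and only if all Hausdorff quotients of $X$ have (R).*

*Proof* Since $A+L=A$, the set $A'$ is closed and its recession cone is the pointed cone $\pi(A_\infty)$. Both $A$ and $B+A_\infty$ are invariant under $L$. So $B$ is recession-compatible for $A$ exactly when $\pi(B)$ is recession-compatible for $A'$.

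If two points of $B$ have the same image, one can be removed. If $\pi$ is injective on $B$, then $B$ is irredundant exactly when $\pi(B)$ is. Lemma 1 proves the first assertion. For the second, let $M$ be any closed subspace. The preimage of a nonempty line-free closed convex subset of $X/M$ is a closed convex set with $L=M$, so the first assertion applies to it. □

In particular, the space of Example 2 has (R), yet contains a closed convex set with $\dim L=1$ and no irredundant recession-compatible subset.

## 4 An application to error bounds

Let $X$ and $Z$ be Banach spaces, let $\Gamma:X\rightrightarrows Z$ have closed convex graph, and suppose that $S=\Gamma^{-1}(z_0)$ is nonempty. For $\gamma>0$, consider the error bound

$$d(x,S)\le\gamma\,d(z_0,\Gamma(x)), \tag{8}$$

where the distance to the empty set is $+\infty$. For $X=\mathbb R^n$ and line-free $S$, it suffices to verify (8) near the points of $S_p$ [10, Theorem 4]. Localization to recession-compatible subsets and recession cores originates with Ng and Zheng [20,23]. Theorem 2 identifies the regions of a Banach space in which localization to $S_p$ is always valid.

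**Theorem 4** *Let $C$ be a nonempty line-free closed convex subset of a Banach space $X$. The following are equivalent.*

(i) *$C$ has bounded lower sections and contains no $c_0$-orthant.*

(ii) *For all $Z,\Gamma,z_0,\gamma$ as above with $S\subset C$, if (8) holds near every point of $S_p$, then it holds on $X$.*

*Proof* Assume (i) and the local bounds. Fix $x\notin S$ and $\varepsilon\in(0,1)$. By Ekeland's variational principle, some $s\in S$ minimizes $y\mapsto\|x-y\|+\varepsilon\|y-s\|$ on $S$. The subdifferential sum rule gives $x^*\in X^*$ with

$$\|x^*\|\le1+\varepsilon,\qquad x^*(x-s)\ge(1-\varepsilon)\|x-s\|,\qquad x^*(y-s)\le0\quad(y\in S).$$

By Theorem 2, $s=a+c$ with $a\in S_p$ and $c\in S_\infty$. Since $s\pm c\in S$, we have $x^*(c)=0$. Put $x_t=a+t(x-a)$ for $t\in(0,1)$. For all $y\in S$,

$$(1+\varepsilon)\|x_t-y\|\ge x^*(x_t-y)\ge t\,x^*(x-s)\ge t(1-\varepsilon)\,d(x,S).$$

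For small $t$, the local bound at $a$ and the convexity of the graph yield

$$d(x_t,S)\le\gamma\,d(z_0,\Gamma(x_t))\le t\gamma\,d(z_0,\Gamma(x)).$$

Combining these estimates, dividing by $t$ and letting $\varepsilon\to0$ proves (8).

If (i) fails, Theorem 2 provides a nonempty closed convex $A\subset C$ with $A_p=\emptyset$. Take $Z=\mathbb R$, $z_0=0$ and $\Gamma(x)=[d(x,A)^2,\infty)$. Then $S=A$, and the local requirement is vacuous. But $d(\cdot,A)$ takes arbitrarily small positive values, so (8) fails on $X$ for every $\gamma$. □

**Remark 2** Taking $C=S$, we see that in a Banach space without a copy of $c_0$, localization to $S_p$ is valid whenever $S$ has bounded lower sections.

Our characterizations of (R) do not cover spaces that are neither quasi-complete nor metrizable. Condition (iii) of Theorem 1 remains necessary there, and minimality remains sufficient. We leave an exact criterion for that case open.
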